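# Identifying Affine Active Manifolds with an Exact Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract** Hare proved that the Tseng–Yun method for minimizing $f+P$ identifies the active manifold in finitely many iterations when it always takes full steps. We ask what happens when the step length minimizes the objective over $[0,1]$. We take $f\in\mathscr C^2$ and $P$ convex, finite or polyhedral, and partly smooth relative to an affine manifold, at a nondegenerate minimizer with positive definite reduced Hessian.

For the $\mathscr L_1$ norm and the Hessian approximation $rI$, the answer is not monotone in $r$. Let $\mu<L$ be the extreme eigenvalues of the reduced Hessian, and draw the starting point uniformly from a shrinking local sublevel set. If $r\le\mu$ or $r\ge(\mu+L)/2$, the probability of finite identification tends to one. For $r\le\mu$, the limiting probability of needing more than $k$ iterations is $(1-r/L)^k$ up to a polynomial factor. If the Hessian is Lipschitz and $r_*<r<(\mu+L)/2$, a positive fraction of the starting points never reach the manifold. Here $r_*\in[\mu,2\mu)$ is explicit, and equals $\mu$ when there are two distinct eigenvalues. The range $\mu<r\le r_*$ is left open. Finally, if $f$ is convex and $r$ is redrawn uniformly at each iteration from a compact interval in $(0,\mu)$, then identification occurs almost surely from every starting point.

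**Key Words:** Active Manifold Identification, Partly Smooth, Exact Line Search, Steepest Descent

**AMS Subject Classification:** Primary: 65K05, 49K40. Secondary: 37N40, 90C30.

## 1.1 Introduction

This work concerns the regularization problem

$$\min_x F(x),\qquad F=f+P, \tag{1.1}$$

in which $f$ is $\mathscr C^2$ on $\mathbf R^n$ and $P$ is a convex function such as $c\|x\|_1$. The method of Tseng and Yun [13], applied to all coordinates at once, chooses a positive definite matrix $H^k$ and computes

$$p^k=\operatorname{argmin}_p\{\langle\nabla f(x^k),p-x^k\rangle+\tfrac12(p-x^k)'H^k(p-x^k)+P(p)\}. \tag{1.2}$$

It then searches along the segment from $x^k$ to $p^k$. Hare [6], building on [7], confirmed Tseng's conjecture that a subproblem of this type identifies the active manifold $\mathscr M$ near a nondegenerate minimizer. He also showed that the iterates identify $\mathscr M$ when $x^{k+1}=p^k$.

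That analysis leaves out the line search. If $\mathscr M$ is affine and $p^k\in\mathscr M$, a step of length $\alpha$ multiplies the distance to $\mathscr M$ by $1-\alpha$. Identification therefore requires a step of length exactly one. Later results for such methods use full steps [10, 11], or take a unit step as a hypothesis [8, Thms 1 and 2]. Hager and Zhang [5] remark that they cannot show finite identification for gradient projection with backtracking along the segment. Identification with a line search is known for a method that moves two coordinates at a time [4].

We ask whether an exact search produces the required unit step by itself. That is, we study the limited minimization rule [2],

$$x^{k+1}=x^k+\alpha_k(p^k-x^k),\qquad \alpha_k\in\operatorname*{argmin}_{0\le\alpha\le1}F(x^k+\alpha(p^k-x^k)). \tag{1.3}$$

Searches of this kind are used for $\mathscr L_1$-regularized least squares [14].

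To describe the answer, let $P=c\|\cdot\|_1$ and $H^k=rI$, and let $\bar x$ be a nondegenerate local minimizer. Suppose $\nabla^2f(\bar x)$, restricted to the support of $\bar x$, has extreme eigenvalues $0<\mu<L$. Draw $x^0$ uniformly from the points near $\bar x$ with $F\le F(\bar x)+\varepsilon$, and let $\varepsilon\downarrow0$.

| Range of $r$ | Probability of finite identification |
|---|---|
| $0<r\le\mu$ | tends to one |
| $r_*<r<(\mu+L)/2$, with $\nabla^2f$ Lipschitz | stays bounded away from one |
| $r\ge(\mu+L)/2$ | tends to one |

The number $r_*$ satisfies $\mu\le r_*<\min\{2\mu,(\mu+L)/2\}$, and equals $\mu$ when there are two distinct eigenvalues. So no condition on $r$, $\mu$ and $L$ alone can enlarge the two positive ranges. Our theorems allow general matrices, and regularizers such as the group $\mathscr L_1$ norm.

The first row is the main result. When $r<\mu$, the line search rejects the unit step at every point of $\mathscr M\setminus\{\bar x\}$ near $\bar x$, so arguments based on eventual acceptance of unit steps cannot apply. Instead the iterates zigzag, the zigzag is unstable, and a single unit step eventually occurs. We prove this by finding coordinates in which a limiting form of the iteration contracts the volume of preimages. The contraction comes from an identity of Boole [3]. The negative result uses the two-cycles of steepest descent found by Akaike [1], whose stability in the smooth case is analyzed in [1, 12].

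Section 1.2 gives our assumptions and Boole's identity. Section 1.3 contains the three main results, Theorems 1.3.5, 1.3.6 and 1.3.9. It ends with examples showing that identification can be lost with an Armijo search or a curved manifold. Section 1.4 states what remains open.

## 1.2 Definitions and Notation

We use the convex case of Lewis's definition [9].

**Definition 1.2.1 (partly smooth)** *A closed convex function $P$ is* partly smooth *at $\bar x$ relative to the affine set $\mathscr M=\bar x+T$ if*

i. *$P|_{\mathscr M}$ is $\mathscr C^2$ near $\bar x$, and $\partial P$ is nonempty there;*

ii. *the affine span of $\partial P(\bar x)$ is a translate of $T^\perp$;*

iii. *$\partial P$ restricted to $\mathscr M$ is continuous at $\bar x$.*

The following assumption is in force throughout.

**Assumption 1.2.2** *The function $f$ is $\mathscr C^2$. The function $P$ is convex, and is either finite everywhere or polyhedral with $\operatorname{int}\operatorname{dom}P\neq\emptyset$. Moreover,*

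i. *$P$ is partly smooth at $\bar x$ relative to $\mathscr M=\bar x+T$, with $0<\dim T<n$;*

ii. *$\bar v:=-\nabla f(\bar x)\in\operatorname{rint}\partial P(\bar x)$;*

iii. *$Q:=\nabla^2(F|_{\mathscr M})(\bar x)$ is positive definite on $T$.*

We translate so that $\bar x=0$ and $F(\bar x)=0$, and write $x=y+z$ with $y\in T$ and $z\in T^\perp$. Starting points lie in $\operatorname{dom}P$. Ties in (1.3) are broken by taking the largest minimizer, which makes the iteration Borel measurable.

For a symmetric matrix $H$, let $H_T$ be the operator on $T$ given by restricting its quadratic form. For positive definite $H$ put

$$A=\nabla^2f(\bar x)_T,\qquad B=\nabla^2(P|_{\mathscr M})(\bar x),\qquad G=H_T+B.$$

Then $Q=A+B$, and $G$ is positive definite. We denote the **distinct** eigenvalues of $G^{-1}Q$ by

$$0<\lambda_1<\dots<\lambda_d .$$

Note that $\lambda_1\ge1$ exactly when $H_T\preceq A$, that is, when $H$ underestimates the Hessian of $f$ along $\mathscr M$.

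**Example 1.2.3 ($\mathscr L_1$ norm)** *For $P=c\|\cdot\|_1$, the space $T$ consists of the vectors supported on the support of the minimizer, and $B=0$. If $H=rI$, then $\lambda_1=\mu/r$ and $\lambda_d=L/r$. For the group $\mathscr L_1$ norm, $T$ consists of the vectors supported on the nonzero groups, and $B$ need not vanish.*

For $z\in T^\perp$ define

$$\sigma(z)=\sup\{\langle v-\bar v,z\rangle: v\in\partial P(0)\},\qquad K=\{z\in T^\perp:\sigma(z)<\infty\}.$$

The set $K$ is a closed convex cone with interior in $T^\perp$, and $\operatorname{dom}P$ agrees with $T+K$ near $0$. On $K$ the function $\sigma$ is continuous and lies between two positive multiples of $|z|$. The lower bound follows from Assumption 1.2.2(ii). On $T+K$ we set

$$W(y+z)=\tfrac12y'Qy+\sigma(z),\qquad D_\varepsilon(y+z)=\sqrt\varepsilon\,y+\varepsilon z,$$

so that $W(D_\varepsilon x)=\varepsilon W(x)$.

We write vol for Lebesgue measure. In estimates, $c$ and $C$ are positive constants that may change from line to line. The one classical tool we need is the following [3].

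**Lemma 1.2.4 (Boole's identity)** *Let $a_i\ge0$ and $h(\theta)=\sum_i a_i/(\lambda_i-\theta)$. For every Borel set $X\subset(0,\infty)$,*

$$\operatorname{vol}\{\theta\in\mathbf R:1/h(\theta)\in X\}=\Big(\sum_ia_i\Big)\operatorname{vol}X .$$

*Proof.* Discard the indices with $a_i=0$. It suffices to treat $X=(0,t)$. Since $h$ increases between its poles, the set $\{h>1/t\}$ is a disjoint union of intervals $(\vartheta_i,\lambda_i)$. The $\vartheta_i$ are the roots of

$$\prod_i(\lambda_i-\theta)-t\sum_ia_i\prod_{j\ne i}(\lambda_j-\theta).$$

The two leading coefficients give $\sum_i\vartheta_i=\sum_i\lambda_i-t\sum_ia_i$. ∎

## 1.3 Active Manifold Identification

### 1.3.1 A Model Iteration

We begin with local expansions. The inclusion $p\in\mathscr M$ below is the identification property of [6, 7], which has a short direct proof in our setting.

**Lemma 1.3.1 (local expansions)** *Let $p$ solve (1.2) at $x=y+z$ with matrix $H$. As $x\to0$ in $T+K$, uniformly for $H$ in a compact set of positive definite matrices,*

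i) *$F(y+z)=F(y)+\sigma(z)+o(|z|)$, and hence $F(x)=(1+o(1))W(x)$;*

ii) *$p\in\mathscr M$ for $x$ small, and $p=y-G^{-1}Qy+o(|y|)+O(|z|)$.*

*If $\nabla^2f$ and $\nabla^2(P|_{\mathscr M})$ are Lipschitz near $0$, the error in ii) is $O(|y|^2+|z|)$.*

*Proof. Part i)* We claim that

$$P(y+z)-P(y)=\langle\bar v,z\rangle+\sigma(z)+o(|z|). \tag{1.4}$$

If $P$ is polyhedral, then near $0$ the function $P-P(0)$ is the support function of $\partial P(0)\subset\bar v+T^\perp$, and (1.4) is exact. If $P$ is finite, then

$$\max_{v\in\partial P(y)}\langle v,z\rangle\le P(y+z)-P(y)\le\max_{v\in\partial P(y+z)}\langle v,z\rangle .$$

The subdifferentials are locally bounded. So Definition 1.2.1(iii) gives the lower bound in (1.4), and outer semicontinuity of $\partial P$ gives the upper bound. Now add $f(y+z)-f(y)=-\langle\bar v,z\rangle+o(|z|)$, and use $F(y)=\frac12y'Qy+o(|y|^2)$.

*Part ii)* Optimality gives $v:=-\nabla f(x)-H(p-x)\in\partial P(p)$. Monotonicity gives $\langle v-\bar v,p\rangle\ge0$, so $|p|\le C|x|$ and $v\to\bar v$. Write $p=\tilde y+\tilde z$. By convexity and (1.4),

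$$\langle v,\tilde z\rangle\ge P(p)-P(\tilde y)=\langle\bar v,\tilde z\rangle+\sigma(\tilde z)+o(|\tilde z|).$$

As $\sigma(\tilde z)\ge c|\tilde z|$, this forces $\tilde z=0$.

The projection of $v$ onto $T$ is then $\nabla(P|_{\mathscr M})(p)$. Expanding this equality yields

$$Ay+H_T(p-y)+Bp=o(|y|)+O(|z|),$$

with error $O(|y|^2+|z|)$ in the Lipschitz case. The left side equals $G(p-y)+Qy$. ∎

Fix $\rho>0$ so small that $W/2\le F\le2W$ for $|x|\le\rho$, and define

$$\mathscr S_\varepsilon=\{x:|x|\le\rho,\ F(x)\le\varepsilon\}.$$

For small $\varepsilon$, Lemma 1.3.1 shows that the iteration maps $\mathscr S_\varepsilon$ into itself, with

$$z^{k+1}=(1-\alpha_k)z^k. \tag{1.5}$$

In particular, a run that reaches $\mathscr M\cap\mathscr S_\varepsilon$ stays there.

The *model iteration* replaces $F$ by $W$ and $p$ by $y-G^{-1}Qy$. For a nonzero $\xi=y+z\in T+K$ put

$$g=G^{-1}Qy,\qquad m_0=g'Gg,\qquad m_1=g'Qg,\qquad N=\sigma(z),\qquad \theta=\frac{m_1}{m_0+N}.$$

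Then

$$W(y-\alpha g+(1-\alpha)z)=W(\xi)-\alpha(m_0+N)+\tfrac12\alpha^2m_1 . \tag{1.6}$$

The unique minimizer over $[0,1]$ is $\alpha=1/\max\{1,\theta\}$. With this $\alpha$, the model step is

$$\xi^+=y-\alpha g+(1-\alpha)z.$$

**Lemma 1.3.2 (rescaling)** *Let $\varepsilon_j\to0^+$, let $H_j\to H\succ0$, and let $\xi_j\to\xi\ne0$ in $T+K$. Let $x_j^+$ result from one step of (1.2)–(1.3) at $x_j=D_{\varepsilon_j}\xi_j$ with matrix $H_j$. Then the step lengths converge to the model step length at $\xi$, and $D_{\varepsilon_j}^{-1}x_j^+\to\xi^+$. If $\theta<1$ at $\xi$, then $x_j^+\in\mathscr M$ for all large $j$.*

*Proof.* By Lemma 1.3.1, $p_j\in\mathscr M$ and $p_j/\sqrt{\varepsilon_j}\to y-g$. Thus the functions $\alpha\mapsto F(x_j+\alpha(p_j-x_j))/\varepsilon_j$ converge uniformly on $[0,1]$ to (1.6). Their minimizers converge to its unique minimizer, which proves the first two claims.

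Write $x_j=y_j+z_j$. Since $Q\succ0$, the function $F|_{\mathscr M}$ is convex near $0$. By Lemma 1.3.1(i), uniformly in $\beta\in(0,1]$,

$$\begin{aligned}F(p_j+\beta(x_j-p_j))-F(p_j)&\ge\beta\big(\langle\nabla(F|_{\mathscr M})(p_j),y_j-p_j\rangle+\sigma(z_j)+o(\varepsilon_j)\big)\\&=\beta\varepsilon_j\,(m_0-m_1+N+o(1)).\end{aligned}$$

If $\theta<1$, this is positive for large $j$, so $x_j^+=p_j$. ∎

Split $g=\sum_ig_i$ along the eigenspaces of $G^{-1}Q$, which are $G$-orthogonal, and put $w_i=g_i'Gg_i$. Then $m_0=\sum w_i$ and $m_1=\sum\lambda_iw_i$. As long as $\theta>1$, the model iteration reads

$$\theta=\frac{\sum_i\lambda_iw_i}{\sum_iw_i+N},\qquad w_i^+=\Big(1-\frac{\lambda_i}\theta\Big)^2w_i,\qquad N^+=\Big(1-\frac1\theta\Big)N. \tag{1.7}$$

For $N=0$ this is Akaike's recursion for steepest descent [1].

When $N$ and all the $w_i$ are positive, $(w,N)$ is determined up to scale by $\theta$ and the vector $u=(\log(w_i/w_d))_{i<d}$. The weights $\omega_i=w_i/m_0$ and their mean $R(u)=\sum\lambda_i\omega_i$ depend only on $u$, and $0<\theta<R(u)$. So (1.7) defines a map $\Phi:(u,\theta)\mapsto(u^+,\theta^+)$ on

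$$\Omega=\{(u,\theta)\in\mathbf R^{d-1}\times\mathbf R:\ 1<\theta<R(u),\ \theta\notin\{\lambda_1,\dots,\lambda_d\}\}.$$

The positive results rest on the next lemma. We write

$$\kappa=1-1/\lambda_d .$$

**Lemma 1.3.3 (volume of preimages)** *Suppose $\lambda_d>1$.*

i) *Preimages of null sets under $\Phi$ are null.*

ii) *If $\lambda_1\ge1$, then $\operatorname{vol}\Phi^{-1}(X)\le\kappa\operatorname{vol}X$ for every Borel set $X$.*

*Proof.* From (1.7),

$$u_i^+=u_i+2\log\Big|\frac{\lambda_i-\theta}{\lambda_d-\theta}\Big|. \tag{1.8}$$

For each $\theta$ this is a translation in $u$, so the map $(u,\theta)\mapsto(u^+,\theta)$ preserves volume.

The definition of $\theta$ gives $\theta N=\sum(\lambda_i-\theta)w_i$. Hence

$$N^+=(\theta-1)\sum_i\frac{w_i^+}{\lambda_i-\theta},\qquad m_0^++N^+=\sum_i\frac{(\lambda_i-1)w_i^+}{\lambda_i-\theta}.$$

Dividing by $m_1^+$, we obtain

$$\frac1{\theta^+}=\sum_i\frac{a_i}{\lambda_i-\theta},\qquad a_i=\frac{(\lambda_i-1)\,\omega_i^+}{R(u^+)}. \tag{1.9}$$

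The coefficients $a_i$ depend only on $u^+$, and $a_d>0$. So for fixed $u^+$, the map $\theta\mapsto\theta^+$ is a nonconstant rational function. Part i) follows from Fubini's theorem.

If $\lambda_1\ge1$, then all $a_i\ge0$ and $\sum a_i=1-1/R(u^+)\le\kappa$. Part ii) follows from Lemma 1.2.4 and Fubini's theorem. ∎

### 1.3.2 Identification with a Fixed Matrix

Start the model iteration from a uniform random point of $\{W\le1\}$, and let $\theta_0,\theta_1,\dots$ be the successive values of $\theta$. Define

$$s_k=\operatorname{Prob}(\theta_0>1,\dots,\theta_{k-1}>1).$$

We need the law of the initial pair $(u,\theta)$. Let $n_i$ be the multiplicity of $\lambda_i$, and let $n_0=n-\dim T$. By homogeneity, $(w,N)$ has density proportional to $N^{n_0-1}\prod w_i^{n_i/2-1}$ on the set $\sum w_i/(2\lambda_i)+N\le1$. Put $\nu=N/m_0=R/\theta-1$ and integrate out $m_0$. The density of $(u,\theta)$ is then proportional to

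$$\frac R{\theta^2}\,\nu^{n_0-1}\Big(\sum_i\frac{\omega_i}{2\lambda_i}+\nu\Big)^{-n_0-\frac12\dim T}\prod_i\omega_i^{n_i/2}. \tag{1.10}$$

It is continuous and positive on $\{0<\theta<R(u)\}$. On $\Omega$ it is at most $Ce^{-\|u\|_\infty/2}$, because $\min_i\omega_i\le e^{-\|u\|_\infty}$.

By Lemma 1.3.3(i), almost surely no $\theta_j$ equals $1$ or an eigenvalue, up to and including the first index with $\theta_j\le1$. We discard this null set from now on.

**Lemma 1.3.4 (the model reaches the manifold)** *If $\lambda_1\ge1$ or $\lambda_1+\lambda_d\le2$, then almost every run of the model reaches $\theta<1$, so $s_k\to0$. If $\lambda_1\ge1$, then*

$$c\,\kappa^k\le s_k\le C\,k^{2d-2}\kappa^k\qquad(k\ge1). \tag{1.11}$$

*Proof.* If $\lambda_d\le1$, then $\theta_0<1$ almost surely and there is nothing to prove. Assume $\lambda_d>1$.

*Part i) The upper bound for $\lambda_1\ge1$.*

Fix $k$. By (1.10), for a suitable $C_1$ the starts in $\Omega$ with $\|u^0\|_\infty>C_1k$ have probability at most $C\kappa^k$.

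Consider any other start with $\theta_0,\dots,\theta_{k-1}>1$. Let $j<k$ be the first index at which $\theta_j$ is within $\kappa^k$ of an eigenvalue, and let $j=k-1$ if there is none. By (1.8), each step before $j$ changes $u$ by at most $Ck$. Hence $\|u^j\|_\infty\le C_2k^2$ for a constant $C_2$.

Let $X=\{\|u\|_\infty\le C_2k^2,\ 1<\theta<\lambda_d\}$, and let $X'$ be the part of $X$ where $\theta$ is within $\kappa^k$ of an eigenvalue. The start lies in

$$\Phi^{-(k-1)}(X)\ \cup\ \bigcup_{j<k}\Phi^{-j}(X').$$

By Lemma 1.3.3(ii), this set has volume at most

$$\kappa^{k-1}\operatorname{vol}X+\sum_{j<k}\kappa^j\operatorname{vol}X'\le Ck^{2d-2}\kappa^k .$$

The density is bounded on $\Omega$, so the upper bound follows.

*Part ii) The lower bound for $\lambda_1\ge1$.*

Use the coordinates $\theta$ and $v=(w_i/w_d)_{i<d}$, and put $v_d=1$. By (1.8) and (1.9),

$$v_i^+=\Big(\frac{\lambda_i-\theta}{\lambda_d-\theta}\Big)^2v_i,\qquad \theta^+=\frac{\sum_i\lambda_i(\lambda_i-\theta)^2v_i}{\sum_i(\lambda_i-1)(\lambda_i-\theta)v_i}.$$

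At $v=0$ we have $\theta^+=(\lambda_d-\theta)/\kappa$, with fixed point $\theta_*=1/(1-\kappa^2)$. The map is smooth near $(0,\theta_*)$. Since

$$0<\theta_*-1=\kappa^2\theta_*<\kappa\theta_*=\lambda_d-\theta_*,$$

we have $|\lambda_i-\theta_*|<\lambda_d-\theta_*$ for $i<d$. Choose a small $\delta>0$ and then a much smaller $\delta'>0$. On the set where $v\ge0$, $\|v\|_1\le\delta'$ and $|\theta-\theta_*|\le2\delta$, we have $1<\theta<R$ and, for some $q<1$,

$$\|v^+\|_1\le q\|v\|_1,\qquad \theta^+-\theta_*=-(\theta-\theta_*)/\kappa+O(\|v\|_1).$$

Fix $v^0$ with $\|v^0\|_1\le\delta'$, and let $I=[\theta_*-\delta,\theta_*+\delta]$. Suppose $\theta_j$, as a function of $\theta_0$, maps a closed interval onto $I$, with all earlier values in $I$. Then $\theta_{j+1}$ takes values on both sides of $I$, so it maps a closed subinterval onto $I$. Intersecting these nested intervals gives a value $\hat\theta_0$ whose run has $\theta_j\in I$ for all $j$.

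Where $\|v\|_1\le q^j\delta'$, the differences between two runs satisfy

$$|\Delta\theta^+|\le(\kappa^{-1}+Cq^j)|\Delta\theta|+C\|\Delta v\|_1,\qquad\|\Delta v^+\|_1\le q\|\Delta v\|_1+Cq^j|\Delta\theta|.$$

For a large constant $C_3$, step $j$ therefore multiplies $|\Delta\theta|+C_3\|\Delta v\|_1$ by at most $\kappa^{-1}(1+Cq^j)$. The product $\prod_j(1+Cq^j)$ converges. So every $\theta_0$ within $c\kappa^k$ of $\hat\theta_0$ has $|\theta_j-\theta_*|\le2\delta$ for all $j\le k$.

Let $v^0$ range over a fixed compact box of small positive vectors. The density (1.10) is bounded below on the corresponding set, and Fubini's theorem gives $s_k\ge c\kappa^k$.

*Part iii) The case $\lambda_1+\lambda_d\le2$.*

Here $\lambda_1<1$. Consider a run with $\theta_k>1$ for all $k$. For $i>1$, each step multiplies $w_i/w_1$ by

$$\Big(\frac{\theta_k-\lambda_i}{\theta_k-\lambda_1}\Big)^2<1.$$

This factor is bounded away from one when $\lambda_1+\lambda_i<2$. If all the ratios $w_i/w_1$ tend to zero, then $\theta_k\le R(u^k)\to\lambda_1<1$, a contradiction. This settles the case $\lambda_1+\lambda_d<2$.

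Suppose $\lambda_1+\lambda_d=2$. Use the coordinates

$$t=\log(w_d/w_1),\qquad v=(N,w_2,\dots,w_{d-1})/w_1.$$

By the previous paragraph, $w_d/w_1$ must decrease to a positive limit, which forces $\theta_k\to1$. Then (1.7) gives $v^k\to0$, and the formula for $\theta$ gives $t^k\to0$.

Near $(t,v)=(0,0)$, the formulas (1.7) take the form

$$t^+=-t+h(t,v),\qquad v^+=\Lambda(t,v)v,$$

where $h$ and the diagonal matrix $\Lambda$ are smooth, $h(t,0)=0$, and $\|\Lambda\|\le q<1$. Let $Z$ be the set of points whose orbits under these formulas stay within $\delta$ of the origin and converge to it.

We claim that, for small $\delta$, the set $Z$ contains at most one $t$ for each $v$. Take two such orbits with the same initial $v$. Let $a_k$ and $b_k$ be the distances between their $t$ and $v$ components, and let $a=\sup a_k$. Both orbits have $|v^k|\le\delta q^k$, so

$$b_{k+1}\le qb_k+C\delta q^k(a_k+b_k),\qquad|a_{k+1}-a_k|\le C\delta q^ka_k+Cb_k .$$

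Since $b_0=0$, summing the first inequality gives $\sum b_k\le C\delta a$. Since $a_k\to0$, summing the second gives $a\le C\delta a$. Hence $a=0$.

Thus $Z$ is null. Every run with $\theta_k>1$ for all $k$ enters $Z$, so by Lemma 1.3.3(i) such runs form a null set. ∎

We can now return to the original iteration. Let $\operatorname{Prob}_\varepsilon$ refer to a starting point drawn uniformly from $\mathscr S_\varepsilon$, and let

$$\tau=\inf\{k:x^k\in\mathscr M\}.$$

For small $\varepsilon$, (1.5) shows that $x^k\in\mathscr M$ for all $k\ge\tau$.

**Theorem 1.3.5 (identification with an exact line search)** *Let Assumption 1.2.2 hold, and run (1.2)–(1.3) with a fixed positive definite matrix $H$. Then*

$$\lim_{\varepsilon\downarrow0}\operatorname{Prob}_\varepsilon(\tau>k)=s_k\qquad(k\ge1).$$

*If $\lambda_1\ge1$ or $\lambda_1+\lambda_d\le2$, then*

$$\lim_{\varepsilon\downarrow0}\operatorname{Prob}_\varepsilon(x^k\in\mathscr M\text{ for all large }k)=1 .$$

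*If $\lambda_1\ge1$, then $s_k$ satisfies (1.11), and so $s_k^{1/k}\to1-1/\lambda_d$.*

*Proof.* Write $x^0=D_\varepsilon\xi$. Then $\xi$ is uniform on $D_\varepsilon^{-1}\mathscr S_\varepsilon\subset\{W\le2\}$. By Lemma 1.3.1(i), the indicator of this set converges almost everywhere to that of $\{W\le1\}$.

For almost every $\xi$ we have $z\ne0$, and one of two cases occurs.

- The model run has $\theta_0,\dots,\theta_{k-1}>1$. Its $k$th point is then off $\mathscr M$. By repeated use of Lemma 1.3.2, so is $x^k$ for small $\varepsilon$.
- The first $j<k$ with $\theta_j\le1$ has $\theta_j<1$. Lemma 1.3.2 then gives $x^{j+1}\in\mathscr M$ for small $\varepsilon$.

Dominated convergence proves the first claim. It follows that $\limsup_{\varepsilon\downarrow0}\operatorname{Prob}_\varepsilon(\tau=\infty)\le s_k$ for every $k$, and Lemma 1.3.4 gives the rest. ∎

Sublevel sets are the natural sets to sample, since the method preserves them. Small Euclidean balls would hide the question. Most of their points have $|z|\gg|y|^2$, so by Lemma 1.3.2 they are identified in one step whatever $H$ is.

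### 1.3.3 Failure of Identification

The case not covered by Theorem 1.3.5 is $\lambda_1<1<(\lambda_1+\lambda_d)/2$. Put

$$e(\lambda)=(\lambda-\lambda_1)(\lambda_d-\lambda),\qquad e_*=\max_ie(\lambda_i).$$

Note that $e_*=0$ when $d=2$.

**Theorem 1.3.6 (persistent zigzagging)** *Let Assumption 1.2.2 hold, with $\nabla^2f$ and $\nabla^2(P|_{\mathscr M})$ Lipschitz near $\bar x$. Run (1.2)–(1.3) with a fixed positive definite matrix $H$. Suppose*

$$\lambda_1<1<\frac{\lambda_1+\lambda_d}2\qquad\text{and}\qquad e_*\Big(\frac1{e(1)}-\frac1{\lambda_1\lambda_d}\Big)<2. \tag{1.12}$$

*Then $\liminf_{\varepsilon\downarrow0}\operatorname{Prob}_\varepsilon(x^k\to\bar x\text{ and }x^k\notin\mathscr M\text{ for all }k)>0$.*

*Proof. Part i) A stable two-cycle.*

By (1.12), any $V$ slightly larger than $\max\{e(1),e_*/2\}$ satisfies

$$V<\frac{(\lambda_d-\lambda_1)^2}4,\qquad V\Big(\frac1{e(1)}-\frac1{\lambda_1\lambda_d}\Big)<1 .$$

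Let $\vartheta_1<\vartheta_2$ be the roots of $e(\lambda)=V$. They lie in $(1,\lambda_d)$ and sum to $\lambda_1+\lambda_d$. Put

$$\chi(\lambda)=(\vartheta_1-\lambda)(\vartheta_2-\lambda)=V-e(\lambda).$$

Then $\chi(\lambda_1)=V$ and $\chi(0)=V+\lambda_1\lambda_d$. The choice of $V$ gives

$$\frac{|\chi(\lambda_i)|}V<1\quad(1<i<d),\qquad\frac V{\chi(0)}<1,\qquad0<\frac{\chi(0)\chi(1)}{V^2}<1. \tag{1.13}$$

The first inequality is the classical stability condition for Akaike's two-cycle [1, 12]. The last one will control the distance to $\mathscr M$.

*Part ii) One step near the cycle.*

For an actual iterate $x=y+z$, define $w_i$ and $N$ as in the model, and put

$$t=\log\frac{w_d}{w_1},\qquad b=\sum_{1<i<d}\sqrt{\frac{w_i}{w_1}},\qquad\eta=\Big(\sqrt{w_1}+\frac N{w_1}\Big)^{1/2}.$$

Let $\vartheta(t)=(\lambda_1+\lambda_d\exp t)/(1+\exp t)$. Choose $t_*$ with $\vartheta(t_*)=\vartheta_1$, so that $\vartheta(-t_*)=\vartheta_2$.

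Suppose $t$ is near $t_*$ or $-t_*$, and $b$ and $\eta$ are small. Then $|y|^2$ is comparable to $w_1$, and $|y|^3+|z|=O(\eta^2w_1)$. By Lemma 1.3.1 and the Lipschitz hypothesis, uniformly in $\alpha\in[0,1]$,

$$F(x+\alpha(p-x))=\tfrac12y'Qy-\alpha m_0+\tfrac12\alpha^2m_1+O(\eta^2w_1).$$

The quadratic has curvature comparable to $w_1$. Its minimizer $m_0/m_1=1/\vartheta(t)+O(b)$ lies in $(0,1)$. The step length is therefore

$$\alpha=1/\vartheta(t)+O(b+\eta)<1.$$

Lemma 1.3.1(ii) also gives

$$\sqrt{w_i^+}=|1-\alpha\lambda_i|\sqrt{w_i}+O(\eta^2\sqrt{w_1}),\qquad N^+=(1-\alpha)N .$$

Since $(\lambda_d-\vartheta(t))/(\vartheta(t)-\lambda_1)=\exp(-t)$, we obtain

$$t^+=-t+O(b+\eta),\qquad b^+=O(b+\eta),\qquad \eta^+=O(\eta).$$

*Part iii) Trapping.*

Apply Part ii) twice, starting with $|t-t_*|,b,\eta\le\delta$. As $\delta\to0$, the two-step multipliers of $\sqrt{w_i/w_1}$, $\sqrt{w_1}$ and $N/w_1$ tend to the three quantities in (1.13). The first of these carries an additive error $O(\eta)$. So for small $\delta$ there is $q<1$ with

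$$|t^{++}-t|\le C(b+\eta),\qquad b^{++}\le qb+C\eta,\qquad\eta^{++}\le q\eta .$$

For a large constant $C_4$, the quantity $b+C_4\eta$ thus contracts by a fixed factor every two steps. The total drift of $t$ over even steps is at most a constant times its initial value. By induction, if $|t-t_*|$, $b$ and $\eta$ are initially small enough, these estimates hold forever. Then $x^k\to0$ and every $\alpha_k<1$.

For small $\delta'$ and $\varepsilon$, this applies to every point of $\mathscr S_\varepsilon$ in

$$U=\{x:|t-t_*|<\delta',\ b<\delta',\ 0<N/w_1<\delta'\}.$$

By (1.5), these runs never meet $\mathscr M$. The set $U$ is invariant under every $D_\varepsilon$ and meets $\{W\le1\}$ in positive volume. Hence $\operatorname{Prob}_\varepsilon(x^0\in U)$ has a positive limit. ∎

**Corollary 1.3.7 (scalar matrices)** *Let Assumption 1.2.2 hold with $P$ polyhedral and $\nabla^2f$ Lipschitz near $\bar x$, and let $H=rI$. Let $Q$ have distinct eigenvalues $\mu=\mu_1<\dots<\mu_d=L$, where $d\ge2$. If $d=2$, set $r_*=\mu$. Otherwise let $r_*$ be the smaller root of*

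$$\frac1{(r-\mu)(L-r)}=\frac1{\mu L}+\frac2{\max_i(\mu_i-\mu)(L-\mu_i)} . \tag{1.14}$$

*Then $\mu\le r_*<\min\{2\mu,(\mu+L)/2\}$. As $\varepsilon\downarrow0$, the probability of finite identification tends to one if $r\le\mu$ or $r\ge(\mu+L)/2$. It stays bounded away from one if $r_*<r<(\mu+L)/2$.*

*Proof.* We have $\lambda_i=\mu_i/r$, and the case $d=2$ is immediate from the two theorems. Let $d>2$. The right side of (1.14) is at least $1/(\mu L)+8/(L-\mu)^2$. On $(\mu,(\mu+L)/2]$ the left side decreases from $+\infty$ to $4/(L-\mu)^2$. So $\mu<r_*<(\mu+L)/2$, and (1.12) is equivalent to $r_*<r<(\mu+L)/2$.

It remains to show that $r_*<2\mu$. This is already known unless $L>3\mu$. In that case

$$\frac1{\mu(L-2\mu)}-\frac1{\mu L}=\frac2{L(L-2\mu)}<\frac8{(L-\mu)^2},$$

so at $r=2\mu$ the left side of (1.14) is smaller than the right. ∎

### 1.3.4 Identification from Every Starting Point

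With a fixed matrix, exceptional starting points can exist even when $\lambda_1>1$, as Part ii) of Lemma 1.3.4 shows. An arbitrarily small random variation of the matrix removes them. The key step is the following lemma.

**Lemma 1.3.8 (steering the model)** *Suppose $\lambda_1>1$, and let $J\subset(0,\infty)$ be an open interval containing $1$. From every $\xi\in T+K$ with $z\ne0$, the model iteration reaches $\theta<1$ for some finite sequence of matrices $r_0G,r_1G,\dots$ in place of $G$, with all $r_j\in J$. All earlier values of $\theta$ can be taken to exceed $1$.*

*Proof.* Keep $w_i$, $m_0$ and $m_1$ defined with respect to $G$. The value of $\theta$ for the matrix $rG$ is then $m_1/(r(m_0+rN))$.

Suppose the claim fails. At $\xi$ we have $\theta\ge1$ for all $r\in J$. Since $\theta$ is then strictly decreasing in $r$ and $J$ is open, in fact $\theta>1$, and so $N^+>0$. By induction, $\theta>1$ and $N>0$ along every run. With $t=(m_0+rN)/m_1$, each step reads

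$$w_i^+=(1-t\lambda_i)^2w_i,\qquad N^+=(1-rt)N=N+tm_0-t^2m_1. \tag{1.15}$$

Discard the eigenspaces on which $w_i$ is initially zero, and relabel the others $1,\dots,d$.

The map $(r_0,\dots,r_d)\mapsto(t_0,\dots,t_d)$ has a triangular Jacobian with positive diagonal entries $N/m_1$. So the image of $J^{d+1}$ is open. After these $d+1$ steps we have $w_i=\gamma_i^2$, where

$$\gamma_i=\sqrt{w_i^0}\,\prod_{j=0}^d(1-t_j\lambda_i).$$

By (1.15), the final pair $(\gamma,N)$ is a polynomial function $\Gamma$ of $(t_0,\dots,t_d)$. We claim that $\det D\Gamma$ is not the zero polynomial.

To see this, set $t_j=1/\lambda_j$ for $j\ge1$ and leave $t_0$ free. Then $\gamma=0$ for every $t_0$. The matrix $(\partial\gamma_i/\partial t_j)_{i,j\ge1}$ is diagonal, and is invertible unless $t_0$ is some $1/\lambda_i$. By (1.15), the quantity $Y=N+\sum w_i/\lambda_i$ satisfies $Y^+=Y-tm_0$. So the final value of $N$ is

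$$Y^0-t_0m_0^{(0)}-\sum_{j=1}^d m_0^{(j)}/\lambda_j,$$

where $m_0^{(j)}$ is the value of $m_0$ before step $j$. For $j\ge1$, each $m_0^{(j)}$ is a nonnegative combination of the squares $(1-t_0\lambda_i)^2$, and for $j=1$ the coefficients are positive. Hence $N$ is a nonconstant quadratic in $t_0$. It follows that $D\Gamma$ is invertible for all but finitely many $t_0$, which proves the claim.

The open set of attainable $(t_0,\dots,t_d)$ therefore contains a point at which $D\Gamma$ is invertible and all $\gamma_i\ne0$. So the attainable states $(w,N)$ contain a nonempty open subset of $(0,\infty)^{d+1}$. By Lemma 1.3.4, almost every such state goes on to reach $\theta<1$ with $r=1$. This is a contradiction. ∎

**Theorem 1.3.9 (identification from every starting point)** *Let Assumption 1.2.2 hold. Let $H^0,H^1,\dots$ be independent and identically distributed, with support a compact set $\mathscr H$ of positive definite matrices. Suppose $H_T\prec\nabla^2f(\bar x)_T$ for all $H\in\mathscr H$. Suppose also that either*

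a) *$B=0$ and $\mathscr H$ contains a segment $\{r\bar H:r_1\le r\le r_2\}$ with $r_1<r_2$, or*

b) *$\mathscr H$ has nonempty interior in the symmetric matrices.*

*Run (1.2)–(1.3) from any $x^0\in\operatorname{dom}P$. Then, almost surely, $x^k\to\bar x$ implies $x^k\in\mathscr M$ for all large $k$. If $f$ is convex, then $x^k\in\mathscr M$ for all large $k$ almost surely.*

*Proof.* Write $E=\frac12y'Qy$ and $N=\sigma(z)$. We have $\lambda_1>1$ for every $H\in\mathscr H$. By compactness we may fix $q<1$ larger than $(\lambda_d-\lambda_1)/(\lambda_d-1)$ for all $H\in\mathscr H$.

*Part i) The ratio $N/E$ cannot stay small.*

We claim there is $\eta>0$ such that, for $x$ near $0$ with $0<N\le\eta E$ and any $H\in\mathscr H$,

$$N^+>0\qquad\text{and}\qquad E^+/N^+\le q\,E/N. \tag{1.16}$$

If not, take counterexamples $x_j\to0$ with $N_j/E_j\to0$, and apply Lemma 1.3.2 with $\varepsilon_j=W(x_j)$. Along a subsequence the matrices converge, and the rescaled points converge to some nonzero $y\in T$. At this point $\theta\in[\lambda_1,\lambda_d]$ and $m_0\ge\lambda_1y'Qy$. Therefore

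$$\frac{N_j^+}{N_j}\to1-\frac1\theta>0,\qquad\frac{E_j^+}{E_j}\to1-\frac{m_0}{\theta\,y'Qy}\le1-\frac{\lambda_1}\theta .$$

Since $(\theta-\lambda_1)/(\theta-1)<q$, this is a contradiction.

By (1.16), a run that converges to $0$ without eventually lying in $\mathscr M$ has $N\ge\eta E$ and $N>0$ infinitely often.

*Part ii) Each such visit gives a fixed chance of identification.*

Under a) or b), the set $\{H_T+B:H\in\mathscr H\}$ contains $\{rG:r\in J\}$ for some $G$ and some open interval $J\ni1$. Consider the compact set

$$\mathscr K=\{\xi\in T+K:W(\xi)=1,\ N\ge\eta E\}.$$

For each $\xi\in\mathscr K$, Lemma 1.3.8 supplies finitely many matrices in $\mathscr H$ that steer the model to $\theta<1$. By repeated use of Lemma 1.3.2, the actual iteration reaches $\mathscr M$ from $D_\varepsilon\xi'$ whenever $\varepsilon$ is small, $\xi'$ is near $\xi$, and the matrices used are near those supplied. The last event has positive probability, because $\mathscr H$ is the support.

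Cover $\mathscr K$ by finitely many such neighbourhoods. We obtain $\varepsilon_0>0$, $\pi_0>0$ and an integer $\ell$ with the following property. From every point of

$$\mathscr V=\{x\in\mathscr S_{\varepsilon_0}\setminus\mathscr M:N\ge\eta E\},$$

the iteration reaches $\mathscr M$ within $\ell$ steps, and stays there, with probability at least $\pi_0$. By the strong Markov property, the probability of $j+1$ visits to $\mathscr V$ spaced at least $\ell$ steps apart is at most $(1-\pi_0)^j$. So $\mathscr V$ is almost surely visited only finitely often. With Part i), this proves the first claim.

*Part iii) Convex $f$.*

Now $\bar x$ is the unique minimizer, and the sublevel sets of $F$ are compact. Let $(x,H)$ be a cluster point of $(x^k,H^k)$, and let $p$ be the corresponding solution of (1.2). The function $F$ is continuous on its domain, and the values $F(x^k)$ decrease. So (1.3) gives $F(x+\alpha(p-x))\ge F(x)$ for all $\alpha\in[0,1]$. But $p-x$ is a descent direction unless $p=x$. Hence $x$ is a minimizer, and $x^k\to\bar x$. ∎

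Random scaling alone does not cause identification. If $G$ is replaced by $r_kG$ with all $r_k$ sufficiently close to $1$, the proof of Theorem 1.3.6 still applies. The ratio $\alpha/r_k$ replaces $\alpha$ in the formulas for $w_i^+$, and the multiplier of $N/w_1$ changes only slightly.

### 1.3.5 Examples

**Example 1.3.10 (exact search versus Armijo search)** Let $f(y,z)=6y^2$, $P(y,z)=|z|$ and $H=I$. For $y\neq0$ and $0<|z|\le1$ we have $p=(-11y,0)$. Put $\nu=|z|/(144y^2)$, so that $\theta=12/(1+\nu)$.

Under (1.3) the iteration coincides with the model, and $\theta^+=\frac{12}{11}(12-\theta)$ while $\theta>1$. The fixed point of this map is repelling. So every such start off the curve $|z|=132y^2$ reaches $\mathscr M=\{z=0\}$.

Now use the Armijo rule of [13], taking the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with

$$F(x+\alpha(p-x))\le F(x)+\tfrac\alpha2\big(\langle\nabla f(x),p-x\rangle+P(p)-P(x)\big).$$

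This condition reads $\alpha\le(1+\nu)/12$. On the intervals $(0,\frac12)$, $[\frac12,2)$, $[2,5)$ and $[5,11)$, one step multiplies $\nu$ by $15$, $\frac72$, $\frac3{16}$ and $\frac1{50}$ respectively. So the interval $0<\nu<11$ is invariant. A run that does not take a unit step at once never reaches $\mathscr M$.

**Example 1.3.11 (a curved manifold)** Let $f(y,z)=\frac72y^2+z$, $P(y,z)=2\max\{0,y^2-z\}$ and $H=I$. The origin is a nondegenerate minimizer with active manifold $\mathscr M=\{z=y^2\}$. On $\mathscr M$ we have $F=\frac92y^2$, and $H$ underestimates the Hessian of $f$ on the tangent line.

For $x\in\mathscr M\setminus\{0\}$ near the origin, $p\in\mathscr M$ by [7, Thm 5.3]. Minimizing (1.2) over $\mathscr M$ shows that the first coordinate of $p$ is $-2y+O(|y|^3)$. Hence $F(p)>F(x)$, and $0<\alpha<1$. The next iterate lies in the interior of a chord of the parabola, and so is off $\mathscr M$. Thus a run cannot remain on $\mathscr M$ unless it terminates at the minimizer.

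## 1.4 Conclusion

Tseng's subproblem identifies the active manifold however the iterates are produced [6]. Whether an exact line search passes this property on to the iterates depends on the spectrum of $G^{-1}Q$. Under Assumption 1.2.2 it does so, with probability tending to one, when $\lambda_1\ge1$ or $\lambda_1+\lambda_d\le2$. No weaker condition on the extreme eigenvalues suffices.

Two questions are not settled here. With three or more distinct eigenvalues, we have not decided the range $\mu<r\le r_*$ for an individual problem. Also, for a fixed matrix we have shown that the exceptional starting points form a null set for the model, but only a vanishing fraction of $\mathscr S_\varepsilon$ for the actual iteration. We do not know whether they form a null set near $\bar x$ for $\mathscr L_1$-regularized least squares.
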